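# When Can One-Step Schemes Be Nested? A Sharp Threshold for Convex Co-Clustering via Algorithmic Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithmic regularization approximates a regularization path by taking one optimization step per value of the penalty. The CBASS algorithm for convex bi-clustering uses this shortcut twice: it takes one sweep of a Dykstra-type method and, within the sweep, one ADMM step per subproblem. We ask whether such nesting is valid, for arrays with any number $J$ of modes. For $J=2$ it always is. For $J\ge3$ there is a sharp threshold $b_J$ on the product of the ADMM parameter and the largest Laplacian eigenvalue of the fusion graphs, with $b_3=2+\sqrt5$, $b_5=1$ and $b_J\sim3\pi/(4J)$. Below the threshold, the iterates recover the entire solution path for all data, weights and fusion norms. Above it, when the modes share their largest eigenvalue, the iterates grow exponentially for almost every data set, and refining the grid sends the error to infinity.

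*Keywords:* Convex Bi-Clustering, Tensor Co-Clustering, Algorithmic Regularization, ADMM, Dykstra's Algorithm

## 1 Introduction

Convex clustering is most informative when its solutions are known along a fine grid of penalty levels, and such grids are expensive to compute. Weylandt, Nagorski and Allen (2020) reduce this cost by *algorithmic regularization*: their CARP algorithm raises the penalty after every step of the Alternating Direction Method of Multipliers (ADMM). Their convergence argument combines linear convergence of the underlying solver with Lipschitz continuity of the exact path.

Section C of their supplement takes a further step. The standard solver for convex bi-clustering has two nested loops, and their CBASS algorithm cuts *both* to a single iteration. The resulting recursion is neither an ADMM nor a Dykstra method, and their theorem, which is stated for CARP, does not cover it. We know of no earlier convergence result for it, even with the penalty held fixed. Each loop converges on its own for any number of blocks and any ADMM parameter. Does the doubly truncated scheme inherit this property?

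We show that it does for two blocks and does not for three or more. Our main contribution is the exact boundary for every number of blocks. The boundary comes from a linear instability that is present before any fusion occurs. The harder half of the result is that no pattern of fusions, and no choice of graphs, weights or norms, can cause failure below it.

Section 2 describes the problem and its nested solver. Section 3 states the results and relates them to earlier work, Section 4 applies them to common weight schemes, and Section 5 lists open questions. Proofs are in the appendices.

## 2 Convex Co-Clustering and Nested Solvers

### 2.1 Convex Co-Clustering

Let $X\in\mathbb R^{n_1\times\cdots\times n_J}$, and give each mode a graph with positive edge weights. Let $D_j$ map an array to the differences of its mode-$j$ slices along the edges of the $j$th graph. Let $\Omega_j$ be the weighted sum of the $\ell_q$-norms of these differences. The convex co-clustering estimator is

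$$\hat U_\lambda=\arg\min_U\ \tfrac12\|X-U\|^2+\lambda\sum_{j=1}^J\Omega_j(D_jU).\tag{1}$$

It is due to Chi, Allen and Baraniuk (2017) for $J=2$ and to Chi et al. (2020) in general. The path $\lambda\mapsto\hat U_\lambda$ is Lipschitz, and it is constant beyond some $\lambda_{\max}$. The weights enter only through $\Omega_j$, so $\|D_j\|^2$ is the largest eigenvalue of the *unweighted* Laplacian of the $j$th graph.

### 2.2 Two Nested Loops

The Dykstra-like proximal algorithm (Bauschke and Combettes, 2008) visits the penalties in turn. At mode $j$ it adds a stored correction $P_j$ to the current array, solves a convex clustering problem along that mode, and stores the residual as the new $P_j$. Each clustering problem can be solved by an inner ADMM with parameter $\rho>0$ (Chi and Lange, 2015).

With exact inner solves, the outer loop is block coordinate descent on the dual of (1), and it converges for every $J$ (see Tibshirani, 2017). A single inner step gives no a priori control of the inner error, so this theory does not apply to CBASS.

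## 3 A Sharp Threshold for CBASS

For $J=2$, the following is the nested CBASS recursion. For larger $J$ it is the direct extension.

> **Algorithm 1: CBASS with $J$ modes**
>
> Set $U^{(0)}=X$, $P_j^{(0)}=0$ and $V_j^{(0)}=D_jX$, and choose $Z_j^{(0)}$.
>
> For $k=1,2,\dots$, put $\gamma_k=\epsilon t^{k-1}$ and $T_0^{(k)}=U^{(k-1)}$. For $j=1,\dots,J$:
>
> (i) $T_j^{(k)}=(I+\rho D_j^TD_j)^{-1}\big(T_{j-1}^{(k)}+P_j^{(k-1)}+\rho D_j^T(V_j^{(k-1)}-Z_j^{(k-1)})\big)$
>
> (ii) $V_j^{(k)}=\operatorname{prox}_{(\gamma_k/\rho)\Omega_j}\big(D_jT_j^{(k)}+Z_j^{(k-1)}\big)$
>
> (iii) $Z_j^{(k)}=Z_j^{(k-1)}+D_jT_j^{(k)}-V_j^{(k)}$
>
> (iv) $P_j^{(k)}=P_j^{(k-1)}+T_{j-1}^{(k)}-T_j^{(k)}$
>
> Then record $U^{(k)}=T_J^{(k)}$.

We call $Z_j^{(0)}=D_jX$, the choice made in CARP, the *standard start*, and $Z_j^{(0)}=0$ the *exact start*. We fix $\Gamma>0$ and take the computed path to be $\{U^{(k)}:\gamma_k\le\Gamma\}$, with $\gamma_0=0$. The threshold is

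$$b_J=\frac{\cos\theta_J}{1-\cos\theta_J},\qquad\theta_J=\frac{(J-2)\pi}{2J-1}.$$

| $J$ | 2 | 3 | 4 | 5 | 6 | large |
|---|---|---|---|---|---|---|
| $b_J$ | $\infty$ | $2+\sqrt5$ | $1.656$ | $1$ | $0.711$ | $\sim3\pi/(4J)$ |

The first theorem holds for arbitrary linear maps $D_j$ and arbitrary norms $\Omega_j$ on finite-dimensional spaces. It needs no rank condition, error bound or uniqueness of dual solutions.

**Theorem 1.** *Let $J\ge2$ and $\rho\max_j\|D_j\|^2<b_J$. Fix $X$, $Z^{(0)}$ and $\Gamma$. There are $C<\infty$ and $r<1$ such that, for all $t>1$ and $\epsilon>0$ with $h=\epsilon+(t-1)\le1$,*

$$\|U^{(k)}-\hat U_{\gamma_k}\|\le C\big(h^{1/3}+r^k\|Z^{(0)}\|\big)\qquad\text{whenever }\gamma_k\le\Gamma.$$

*In particular, with the exact start and $\Gamma\ge\lambda_{\max}$, the Hausdorff distance between the computed and exact paths is $O(h^{1/3})$. If instead $t=1$, then $U^{(k)}\to\hat U_\epsilon$ for every $\epsilon>0$.*

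The geometric term cannot be dropped, because under the standard start the first iterate does not approach $X$ as $\epsilon\to0$.

The second theorem shows that $b_J$ cannot be increased. Its hypothesis holds whenever the $J$ graph Laplacians share an eigenvalue larger than $b_J/\rho$: take $E$ to be the tensor product of the eigenvectors.

**Theorem 2.** *Let $J\ge3$, and suppose a unit array $E$ satisfies $\rho D_j^TD_jE=\beta E$ for all $j$, where $\beta>b_J$. Assume either*

*(a) the standard start, and $\langle X,E\rangle\ne0$; or*

*(b) the exact start, $q=2$, and $X$ outside a certain closed set of measure zero.*

*Then there are $\kappa>1$, $c>0$ and $k_0$ such that, for all $(t,\epsilon)$ sufficiently close to $(1,0)$,*

$$\max_{k-2J<l\le k}\|U^{(l)}-X\|\ge c\,\epsilon\,\kappa^k\qquad(k\ge k_0).$$

*Consequently, for every $\Gamma>0$, the Hausdorff distance between the computed and exact paths tends to infinity as $(t,\epsilon)\to(1,0)$.*

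The proofs have three main ingredients.

First, Algorithm 1 is exactly a linear system driven by the dual variables, which have size $O(\gamma_k)$. Along $E$, the undriven system is

$$\beta\big(T_j^{(k)}-2T_j^{(k-1)}+T_j^{(k-2)}\big)=T_{j-1}^{(k)}-T_j^{(k)}.$$

Each truncated loop contributes one time difference, so each block acts as a mass $\beta$ pulled toward its predecessor. Two blocks pull on each other symmetrically. Three or more form a one-way ring, which is unstable when the masses are large.

Second, since the penalty never decreases, every earlier dual iterate remains feasible. This gives one inequality for each lag.

Third, we exhibit a weighting of these inequalities that yields a Lyapunov function throughout the range below $b_J$.

### 3.1 Related Work

One-step ADMM paths were introduced by Hu, Chi and Allen (2016). The closest path-wise result is that of Weylandt, Nagorski and Allen (2020), which concerns a single loop. Weylandt (2019) gives convergent single-loop splittings for (1), which avoid the nesting studied here.

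Chen and Loris (2019) prove that a fixed number of warm-started inner steps suffices for a nested proximal-gradient method at a fixed penalty. Our results show when the analogous principle holds for Dykstra's method. Chen et al. (2016) show that the direct three-block ADMM can diverge with exact subproblem solves. In our setting the exact multi-block method converges, and the failure is caused by truncation alone. Unstable one-way rings are also familiar from the secant criterion for cyclic feedback systems (Arcak and Sontag, 2006).

Our tools come from control theory. Weighted lag inequalities are the multipliers of O'Shea (1967) and Zames and Falb (1968). The storage function follows Willems (1972), and the homotopy step follows Megretski and Rantzer (1997). Lessard, Recht and Packard (2016) applied such methods to optimization algorithms. What is new here is an explicit multiplier that reaches the stability boundary for every $J$, and its use along a moving penalty.

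## 4 Consequences for Common Weight Schemes

If all pairwise weights are positive, as with uniform or dense Gaussian weights, each graph is complete and $\|D_j\|^2=n_j$. The two theorems then give a dichotomy.

**Corollary 3.** *For an $n\times\cdots\times n$ array with all weights positive and $q=2$, Algorithm 1 with the exact start and $\Gamma\ge\lambda_{\max}$ recovers the path for every $X$ if $\rho n<b_J$. It diverges for almost every $X$ if $\rho n>b_J$.*

At $\rho=1$, the scheme is therefore valid for matrices of every size and for $4\times4\times4$ arrays. It fails for $5\times5\times5$ arrays and for $2\times2\times2\times2$ arrays.

The remedy is to rescale $\rho$. If all graphs have maximum degree at most $\Delta$, then $\|D_j\|^2\le2\Delta$. Since $Jb_J>2$ (Appendix C.2), the choice $\rho=1/(J\Delta)$ is always safe.

## 5 Discussion

Nested algorithmic regularization is valid without restriction for bi-clustering, and under a sharp spectral condition for higher-order arrays. Several questions remain. We do not treat equality at the threshold, and we do not claim that the exponent $1/3$ is optimal. When the modes have different spectra, our condition is sufficient but may not be necessary. The theorems concern centroid paths and make no claim about exact fusion order. It would also be useful to know how the threshold changes with several inner steps or a random order of modes.

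## Appendix A: Proof of Theorem 1

### A.1 A Feedback Form of the Algorithm

Replacing $(D_j,V_j,Z_j,\Omega_j)$ by $(\sqrt\rho D_j,\sqrt\rho V_j,\sqrt\rho Z_j,\Omega_j/\sqrt\rho)$ reduces everything to $\rho=1$. We drop the parentheses on iteration indices and stack the blocks. Write

$$\mathbf D=\operatorname{diag}(D_1,\dots,D_J),\qquad AU=(D_jU)_j,\qquad\Omega(V)=\sum_j\Omega_j(V_j),$$

and let $\mathcal B$ be the dual unit ball of $\Omega$. Steps (ii) and (iii) give, for $k\ge1$,

$$Z^k\in\gamma_k\mathcal B,\qquad\langle Z^k,V^k\rangle=\gamma_k\Omega(V^k).\tag{2}$$

Steps (i), (iii) and (iv) give

$$P_j^k=D_j^T(Z_j^k+V_j^k-V_j^{k-1}),\qquad T_j^k=X-\sum_{i\le j}P_i^k-\sum_{i>j}P_i^{k-1}.\tag{3}$$

Rename the initial dual value $Z_*$, and from now on put $Z^k=0$ and $\gamma_k=0$ for $k\le0$. Let $\tilde T,\tilde V,\tilde Z,\tilde P$ be the formal power series in $\zeta$ whose coefficients, for $k\ge1$, are $(T_j^k-X)_j$, $V^k-AX$, $Z^k$ and $P^k$.

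Put $s=1-\zeta$. Let $M$ be the $J\times J$ matrix with $1$ on and below the diagonal and $\zeta$ above it, acting on the block index. Then

$$\mathbf D\tilde T=\tilde V+s\tilde Z-\zeta Z_*,\qquad\tilde P=\mathbf D^T(\tilde Z+s\tilde V),\qquad\tilde T=-M\tilde P.\tag{4}$$

With $K=\mathbf DM\mathbf D^T$, elimination gives

$$(I+sK)\tilde V=-(sI+K)\tilde Z+\zeta Z_*.\tag{5}$$

Complex inner products are linear in the first argument. The following lemma is proved in Appendix C.

**Lemma 4.** *Let $0<b'<b_J$. There are $0\le r_2<r_1<1$ and $c>0$ such that, with $\sigma=(1-r_2\zeta)/(1-r_1\zeta)$ and $m=s\sigma$,*

$$\operatorname{Re}\big[m\langle(I+sK)x,(sI+K)x\rangle\big]\ge c|s|^2\|x\|^2\tag{6}$$

*for all $|\zeta|=1$, all complex $x$, and all $\mathbf D$ with $\|\mathbf D\|^2\le b'$.*

The Taylor coefficients of $\sigma$ are $\sigma_0=1$ and $\sigma_i=(r_1-r_2)r_1^{i-1}$. They are positive and decreasing, so

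$$m=\sum_{i\ge1}\mu_i(1-\zeta^i),\qquad\mu_i=\sigma_{i-1}-\sigma_i\ge0.$$

### A.2 Tracking the Path

Constants $c,C>0$ may change between lines, but never depend on $k$, $t$ or $\epsilon$. Replace $\gamma_k$ by $\min(\gamma_k,\Gamma)$, which does not affect the iterates in the theorem. Then $0\le\gamma_k-\gamma_{k-1}\le Ch$ and $Z^k$ is bounded.

**Step 1: The linear part is stable.** Apply Lemma 4 to $\sqrt\eta\,\mathbf D$ for $\eta\in[0,1]$. The polynomial $\det(I+\eta sK)$ has no zero on the unit circle; at $\zeta=1$ it equals $1$. Its number of zeros in the disc is therefore independent of $\eta$, and is zero. Hence $H=(I+sK)^{-1}(sI+K)$ is analytic on a neighborhood of the closed disc. Substituting $z=(I+sK)x$ in (6) gives

$$\operatorname{Re}[m\langle z,Hz\rangle]\ge c|s|^2\|z\|^2\qquad(|\zeta|=1).\tag{7}$$

Since $H(1)=AA^T$, we can write $H=AA^T+sH_1$. Choose $r<1$ so that the Taylor coefficients of $H_1$, $(I+sK)^{-1}$ and $\sigma$ are $O(r^{2i})$. Define

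$$W^k=X-A^TZ^k,\qquad e^k=Z^k-Z^{k-1},\qquad\mathcal E_k=\sum_{i\ge0}r^i\|e^{k-i}\|^2,$$

and let $R$ be the convolution of $e$ with the coefficients of $H_1$. Then (5) reads

$$V^k=AW^k-R^k+\xi^k,\qquad\|R^k\|^2\le C\mathcal E_k,\qquad\|\xi^k\|\le Cr^{2k}\|Z_*\|.\tag{8}$$

**Step 2: The dual gap.** By duality, $\hat U_\gamma=X-A^T\hat Z_\gamma$, with $\hat Z_\gamma\in\gamma\mathcal B$, is the point of least norm in $X-\gamma A^T\mathcal B$. The optimal value of (1) is $\frac12\|X\|^2-\phi(\gamma)$, where $\phi(\gamma)=\frac12\|\hat U_\gamma\|^2$. Thus $\phi'(\gamma)=-\Omega(A\hat U_\gamma)$, which is Lipschitz.

Put $G_k=\frac12\|W^k\|^2-\phi(\gamma_k)$. By (2), $\langle V^k,\hat Z_{\gamma_k}-Z^k\rangle\le0$. Combining this with (8) and $\gamma_k\le Chk$,

$$\tfrac12\|W^k-\hat U_{\gamma_k}\|^2\le G_k\le\langle AW^k,\hat Z_{\gamma_k}-Z^k\rangle\le C\gamma_k\big(\sqrt{\mathcal E_k}+r^{2k}\big)\le C\big(\sqrt{\mathcal E_k}+h\big).\tag{9}$$

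**Step 3: The lag inequalities.** Let $\delta=\gamma_k-\gamma_{k-i}\le Cih$. We use three facts, the first of which follows from (2):

$$\begin{aligned}
\langle V^k,Z^k-Z^{k-i}\rangle&\ge\delta\,\Omega(V^k),\\
2\langle AW^k,Z^k-Z^{k-i}\rangle&=\|W^{k-i}\|^2-\|W^k\|^2-\|A^T(Z^k-Z^{k-i})\|^2,\\
\phi(\gamma_{k-i})-\phi(\gamma_k)&\le\delta\,\Omega(A\hat U_{\gamma_k})+C\delta^2.
\end{aligned}$$

Set $\bar G_k=\sum_{i\ge0}\sigma_iG_{k-i}$ and

$$\mathcal Q_k=\sum_{i\ge1}\mu_i\Big[\tfrac12\|A^T(Z^k-Z^{k-i})\|^2+\langle R^k,Z^k-Z^{k-i}\rangle\Big].$$

Combine the three facts through (8) and sum with weights $\mu_i$. Using (9) and the boundedness of $\mathcal E_k$, we obtain

$$\begin{aligned}
\bar G_k-\bar G_{k-1}+\mathcal Q_k&\le Ch\|V^k-A\hat U_{\gamma_k}\|+Ch^2+C\gamma_k\|\xi^k\|\\
&\le Ch\,\mathcal E_k^{1/4}+Ch^{3/2}+C_1hr^k.
\end{aligned}\tag{10}$$

**Step 4: A storage function.** Both $\mathcal Q_k$ and $\mathcal E_k$ are quadratic forms in $(e^l)_{l\le k}$, and $|\mathcal Q_k|\le C\mathcal E_k$. For any finitely supported sequence $Z$, Parseval's identity shows that $\sum_k\mathcal Q_k$ is the mean of $\operatorname{Re}[m\langle\tilde Z,H\tilde Z\rangle]$ over the circle. So (7) gives $c_1>0$ with

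$$\sum_{k\in\mathbb Z}\mathcal Q_k\ge2c_1\sum_{k\in\mathbb Z}\mathcal E_k.$$

The increments of such sequences are dense in $\ell^2$, so the inequality holds for every $e\in\ell^2$.

Given the actual past $(e^l)_{l\le k}$, let $S_k$ be the supremum of $\sum_{l>k}(c_1\mathcal E_l-\mathcal Q_l)$ over all square-summable continuations. By definition,

$$S_k-S_{k-1}\le\mathcal Q_k-c_1\mathcal E_k.$$

Moreover $|S_k|\le C\mathcal E_k$. The zero continuation gives the lower bound. For the upper bound, split $e$ into its past and its continuation $e_+$, and let $\Sigma=\sum_l\mathcal E_l(e_+)$. By Cauchy–Schwarz, the sum defining $S_k$ is at most $-c_1\Sigma+C\sqrt{\Sigma\,\mathcal E_k}+C\mathcal E_k\le C\mathcal E_k$.

**Step 5: Conclusion.** Let $L_k=\bar G_k+S_k+C_1h\sum_{l>k}r^l$. By (10) and Young's inequality,

$$L_k-L_{k-1}\le-\tfrac12c_1\mathcal E_k+Ch^{4/3}.\tag{11}$$

By (9) and $\mathcal E_{k-i}\le r^{-i}\mathcal E_k$, we have $|L_k|\le C(\sqrt{\mathcal E_k}+h)$. Hence $L_k$ is bounded, $L_0=O(h)$, and

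$$L_k-L_{k-1}\le-c_2L_k^2+C_2h^{4/3}.$$

Choose $\Lambda=Ch^{2/3}\ge L_0$ with $c_2\Lambda^2\ge2C_2h^{4/3}$. Whenever $|L_k|>\Lambda$, we have $L_k<L_{k-1}-C_2h^{4/3}$. So $L_k$ never exceeds $\Lambda$. If it ever fell below $-\Lambda-C_2h^{4/3}$, it would decrease to $-\infty$, which is impossible. Thus $|L_k|\le Ch^{2/3}$.

Now (11) gives $\mathcal E_k\le Ch^{2/3}$, and therefore $G_k\le L_k-S_k\le Ch^{2/3}$. By (3), $U^k=W^k-A^T(V^k-V^{k-1})$. The stated bound follows from (8) and (9). The Hausdorff bound follows because the exact path is Lipschitz and the grid has mesh $O(h)$.

If $t=1$, take $\Gamma=\epsilon$. Then $\delta=0$ for $i<k$, so the left side of (10) is at most $Cr^k$. Adding the storage inequality and summing gives $\sum_k\mathcal E_k<\infty$. The middle bound in (9) then gives $G_k\to0$, and so $U^k\to\hat U_\epsilon$. ∎

## Appendix B: Proof of Theorem 2

Put $g=1+\beta s^2$ and $\Pi(\zeta)=\zeta-g^J$.

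**Step 1: An unstable root.** The root $\zeta=1$ of $\Pi$ is simple for every $\beta$. Let $\zeta=e^{-\mathrm i\theta}\ne1$ be another root on the unit circle. Since $s^2=-|s|^2\zeta$, the condition $|g|=1$ forces $\beta|s|^2=2\cos\theta$ and $g=-\zeta^2$. The number

$$\frac{g\,\Pi'(\zeta)}{Js^2}=\frac{g}{Js^2}+\frac{2\beta\zeta}{s}$$

then has real part $\beta/(2J)-\beta<0$. So the root is simple, and implicit differentiation identifies this number with $(d\log\zeta/d\beta)^{-1}$. Every such root therefore moves into the disc as $\beta$ increases.

At $\beta=b_J$ and $\theta=\theta_J$ we have $g^J=e^{\mathrm iJ(\pi-2\theta_J)}=e^{-\mathrm i\theta_J}$, so a crossing occurs. Hence, for every $\beta>b_J$, $\Pi$ has a root $\zeta_0$ with $|\zeta_0|<1$. It is nonzero because $\Pi(0)\neq0$. Put $\kappa=1/|\zeta_0|$, and assume $t^2\le\kappa$.

**Step 2: Reduction to one number.** Let $\tau_j=\langle\tilde T_j,E\rangle$, with $\tau_0=\zeta\tau_J$. Step (iv) and (4) give

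$$\tau_{j-1}=g\tau_j+\omega_j,\qquad\omega_j=s\big\langle(1-s^2)\tilde Z_j+s\zeta Z_{*j},\,D_jE\big\rangle.$$

Therefore $\Pi\tau_J=\omega$, where $\omega=\sum_jg^{j-1}\omega_j$. Factor $\Pi=(1-\zeta/\zeta_0)\Pi_1$. By (2), the $l$th coefficient of $\omega$ is $O(\epsilon t^l)$ for $l>2J+1$. So, for $k>2J$, the $k$th coefficient of $\Pi_1\tau_J=\omega/(1-\zeta/\zeta_0)$ equals

$$\zeta_0^{-k}\big(\omega(\zeta_0)+O(\epsilon\kappa^{-k/2})\big).$$

This coefficient is a fixed linear combination of $\langle U^l-X,E\rangle$ over $k-2J<l\le k$. It thus suffices to prove $|\omega(\zeta_0)|\ge c\epsilon$.

**Step 3: The root is excited.** In case (a), the terms containing $Z_*$ sum to $\zeta(g^J-1)\langle X,E\rangle$. Hence

$$\omega(\zeta_0)=\zeta_0(\zeta_0-1)\langle X,E\rangle+O(\epsilon),$$

which is bounded away from zero.

In case (b), let $\mathcal O$ be the set of arrays with no vanishing slice difference along any edge. Its complement is a finite union of subspaces of codimension at least two, so $\mathcal O$ is connected. For $X\in\mathcal O$ and fixed $l$, as $(t,\epsilon)\to(1,0)$ we have $V^l\to AX$ and $Z_j^l/\epsilon\to\nabla\Omega_j(D_jX)$. Dominated convergence gives

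$$\frac{\omega(\zeta_0)}\epsilon\to\zeta_0^2(2-\zeta_0)\,\partial_E\Upsilon(X),\qquad\Upsilon(X)=\sum_jg(\zeta_0)^{j-1}\Omega_j(D_jX).$$

The directional derivative $\partial_E\Upsilon$ is real-analytic on $\mathcal O$. To see that it is not identically zero, pick a mode-1 edge on which $D_1E$ is nonzero. Pick $X_0$ for which only the difference along this edge vanishes. Near $x=0$, the function $\Upsilon(X_0+xE)$ is a smooth function plus a positive multiple of $|x|$, so its derivative cannot vanish on both sides. The zeros of $\partial_E\Upsilon$, together with the complement of $\mathcal O$, therefore form a closed null set.

Finally, the last $k$ with $\gamma_k\le\Gamma$ satisfies $\epsilon\kappa^k\ge\epsilon t^{2k}\ge\Gamma^2/\epsilon\to\infty$, while the exact path is bounded. ∎

## Appendix C: Proof of Lemma 4

By conjugation we may take $\zeta=e^{-\mathrm i\theta}$ with $0<\theta\le\pi$. The map $\mathcal Sx=(\zeta x_J,x_1,\dots,x_{J-1})$ is unitary, its eigenvalues are the $J$th roots of $\zeta$, and $(I-\mathcal S)M=sI$. So $M$ is normal, with eigenvalues

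$$\frac s2\Big(1+\mathrm i\cot\frac{2\pi l-\theta}{2J}\Big),\qquad l=1,\dots,J.\tag{12}$$

Put $p=\mathbf D^Tx$. Then $\langle Kx,x\rangle=\langle Mp,p\rangle$, $\|p\|^2\le b'\|x\|^2$ and $\|Kx\|^2\le b'\|Mp\|^2$. The inner product in (6) is

$$\mathcal I=\bar s\|x\|^2+\langle x,Kx\rangle+|s|^2\langle Kx,x\rangle+s\|Kx\|^2.\tag{13}$$

### C.1 Two Modes

For $J=2$ we have $M+M^*=M^*M$. Since $\operatorname{Re}s\ge0$, it follows that $\operatorname{Re}\mathcal I\ge\frac12\|Mp\|^2\ge\|Kx\|^2/(2b')$. By (12), $\operatorname{Re}(s\langle x,Kx\rangle)\ge0$, so

$$\operatorname{Re}(s\mathcal I)\ge|s|^2\big(\|x\|^2-2\|x\|\|Kx\|-\|Kx\|^2\big)\ge|s|^2\big(\tfrac12\|x\|^2-3\|Kx\|^2\big).$$

Take $\delta=1/(6b')$, $r_1=1/(1+\delta)$ and $r_2=0$. Then $m=(1+\delta)(|s|^2+\delta s)/|s+\delta|^2$, and (6) follows.

### C.2 The Multiplier for Three or More Modes

Write $\alpha=\arctan$, $b=b_J$ and $a=\cot(\theta_J/2)$, so that $a^2=2b+1$. Define

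$$\nu=Jb,\qquad d=\frac{a^2+1}{4\nu},\qquad N=2\nu+2,\qquad\ell=\frac{3N(2N-3-a^2)}{2N^2+6N-9-a^2}.$$

The multiplier is given by

$$r_1=\frac{N-1}{N+1},\qquad r_2=\frac{\ell-1}{\ell+1}.$$

We first bound these constants. With $x=3\pi/(4J-2)$ we have $1/d=\sin x+\frac{3\pi}2\frac{\sin x}x$. This is concave in $x$ and tends to $3\pi/2$ at $0$. Its values for $J=3,4,5,6$ are $4.854$, $4.988$, exactly $5$, and $4.985$. Hence

$$0.2\le d\le0.2125,\qquad a^2+1\le\nu\le1.25(a^2+1),\qquad4.35+2.35a^2\le N\le4.5+2.5a^2.$$

Since $a>1$, we have $\nu>2$ and $N\ge6.7$. There are two cases.

- For $J=3$: $a\approx3.078$, $\nu\approx12.708$, $N\approx27.416$ and $\ell\approx2.1124$.
- For $J\ge4$: $a^2<4.32$, $N<15.3$ and $1\le\ell\le2$. The lower bound on $\ell$ follows from $4N\ge15+3a^2$. The upper bound is equivalent to $N(21+3a^2-2N)\ge18+2a^2$, which holds because the bracket is at least $3$.

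Let $N'=2N-3$. Expanding $(3+\mathrm iu)(N+\mathrm iu)(N'+\mathrm iu)$ shows that its argument is $\alpha(u/\ell_u)$, where $\ell_u$ is the formula for $\ell$ with $u$ in place of $a$. Since $\ell_u$ decreases in $u$,

$$\alpha(u/3)+\alpha(u/N)+\alpha(u/N')\le\alpha(u/\ell)\quad(0\le u\le a),\quad\text{with equality at }u=a.\tag{14}$$

We also use the identities

$$\alpha(u)-\alpha\Big(\frac u3\Big)=\alpha\Big(\frac{2u}{u^2+3}\Big),\qquad\alpha(u)-\alpha\Big(\frac u{N'}\Big)=\alpha\Big(\frac{u}{1+d\frac{1+u^2}{1+a^2}}\Big).\tag{15}$$

### C.3 Reduction to a Scalar Statement

From now on $u=\cot(\theta/2)\in[0,\infty)$, so $1/s=(1-\mathrm iu)/2$. The argument of $ms$ is

$$\Theta=2\alpha(u)+\alpha(u/N)-\alpha(u/\ell)\in[\alpha(u),2\alpha(u)].$$

In particular $\Theta+\theta\in[\pi/2,\pi]$, and $\Theta\to\pi$ as $u\to\infty$. Put

$$y=b\cot\frac{2\pi-\theta}{2J},\quad Y=b\cot\frac\theta{2J},\quad z_+=b+\mathrm iy,\quad z_-=b-\mathrm iY,\quad z_0=\frac{(u+\mathrm i)^2}2.$$

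By (12), the eigenvalues of $bM$ are $sz/2$ with $z$ on the segment $[z_-,z_+]$. For any complex $z$,

$$\operatorname{Re}\Big[m\big(1+\tfrac{s^2z}2\big)\overline{\big(s+\tfrac{sz}2\big)}\Big]=\tfrac14|m||s|^3F(z),\qquad F(z)=\operatorname{Re}\big[e^{\mathrm i\Theta}(z-z_0)(\bar z+2)\big].\tag{16}$$

**Lemma 5.**

*(a) If $u\ge\min(a,\sqrt2)$, then $F(z_+)\ge0$.*

*(b) If $\Theta\ge\pi/2$, then $u\ge\sqrt2$ and $F(z_-)\ge0$.*

*(c) There is $c>0$ such that, if $\Theta\le\pi/2$ and $0\le\eta\le1$, then $F\ge c(1-\eta)$ on the triangle with vertices $0,\eta z_-,\eta z_+$.*

To deduce Lemma 4, put $\eta=b'/b<1$. Note that $\operatorname{Re}(m\bar s)=|s|^2\operatorname{Re}\sigma\ge c|s|^2$.

If $\Theta\ge\pi/2$, then $\operatorname{Re}(ms)\le0$, and (13) gives

$$\operatorname{Re}(m\mathcal I)\ge(1-\eta)\operatorname{Re}(m\bar s)\|x\|^2+\frac1b\operatorname{Re}\big[m\langle(I+sbM)p,(sI+bM)p\rangle\big].$$

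Here $F$ is concave, so it is nonnegative on $[z_-,z_+]$ by (a) and (b). Diagonalizing $M$ and using (16) shows that the last term is nonnegative.

If $\Theta\le\pi/2$, take $\|x\|=1$. Then $\langle Kx,x\rangle=sz/2$ for some $z$ in the triangle of (c). Since $\operatorname{Re}(ms)\ge0$ and $\|Kx\|\ge|sz/2|$, we obtain $\operatorname{Re}(m\mathcal I)\ge\frac14|m||s|^3F(z)$. In this range $u$ is bounded, so $|m|$ and $|s|$ are bounded below, and (6) follows.

### C.4 Proof of Lemma 5

The function $y(u)$ is positive and decreasing, with $y(a)=a$. Thus $z_+=z_0$ at $u=a$. For $u\ne a$, let $d_u=(y-a)/(a-u)>0$ and $\Delta=\alpha(u)-\alpha(a)$. The addition formula for the cotangent gives $a-y=(b+1)^2/(a+b\cot(\Delta/J))$, and hence

$$\frac d{d_u}=1+\frac{u-a}{1+a^2}\Big(a+\frac a\nu+\chi\Big),\qquad\chi=\frac1J\cot\frac\Delta J-\cot\Delta.\tag{17}$$

For $u<a$ we have $\chi\le0$. For $u>a$ we have

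$$0\le\chi\le\tan\frac\Delta2\le\frac{u-a}{2(1+au)}\le\frac{u-a}{2(u+a)}.$$

Put $v=u+a$, $B=b+2=(a^2+3)/2$ and $\Psi=\alpha\big(v/(2+2d_u)\big)$. Then

$$z_+-z_0=(a-u)\big[\tfrac v2+\mathrm i(1+d_u)\big],\tag{18}$$

and the bracket has argument $\pi/2-\Psi$.

**Proof of (a).** By (18), $F(z_+)$ is a positive multiple of $(u-a)\sin(\Theta-\Psi-\alpha(y/B))$. Let $c_0=2+2d\le2.425$ and $\Psi_0=\alpha(v/c_0)$. The angle lies in $(-\pi,\pi)$ and is the sum of

$$\Phi_1=\Theta-\Psi_0-\alpha(a/B),\qquad\Phi_2=[\alpha(a/B)-\alpha(y/B)]-[\Psi-\Psi_0].$$

We show that each has the sign of $u-a$.

*The term $\Phi_1$.* It vanishes at $u=a$ by (14) and (15). So it suffices to prove $\Theta'\ge\Psi_0'$ for $u\ge1$. With $\psi(x)=x/(1+x^2)$,

$$u\Theta'=2\psi(u)-\psi(u/\ell)+\psi(u/N),\qquad u\Psi_0'=\frac{c_0u}{v^2+c_0^2}\le\frac{c_0}{2\big(a+\sqrt{a^2+c_0^2}\big)}.$$

Let $\psi_N(u)=\dfrac{6u}{(1+u^2)(4+u^2)}+\psi(u/N)$, which is the value of $u\Theta'$ when $\ell=2$. We have the following bounds.

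| Case | $N\le$ | $u\Psi_0'\le$ | $\psi_N$ on $[2,N]$ is at least |
|---|---|---|---|
| $J=3$ | 27.5 | 0.174 | 0.194 |
| $J\ge4,\ a\ge1.5$ | 15.3 | 0.279 | 0.286 |
| $a<1.5$ | 10.2 | 0.335 | 0.368 |

For the last column, the first term of $\psi_N$ decreases and the second increases. On each of $[2,2.5],\dots,[5.5,6]$, evaluate the first at the right endpoint and the second at the left, using the tabulated bound on $N$. The smallest sums occur on $[4,4.5]$, $[3,3.5]$ and $[3,3.5]$ respectively. On $[6,N]$, the term $\psi(6/N)$ alone suffices.

Three ranges of $u$ now cover $u\ge1$.

- On $[1,2]$, $u\Theta'\ge0.3+\psi(1/N)$, which exceeds the bound on $u\Psi_0'$.
- On $[2,N]$, $u\Theta'\ge\psi_N$ if $\ell\le2$. For $J=3$, the bound $|x\psi'(x)|\le\frac14$ gives $u\Theta'\ge\psi_N-\frac14\log(\ell/2)\ge\psi_N-0.014$.
- For $u\ge N$, $u\Theta'\ge(2-\ell)\psi(u)+N/(2u)\ge3/u>u\Psi_0'$.

*The term $\Phi_2$.* The tangents of its two brackets are

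$$\frac{Bd_u(u-a)}{B^2+ay}\qquad\text{and}\qquad\frac{2v(d-d_u)}{v^2+4(1+d)(1+d_u)}.$$

Put $f=(a^2+9)/(a^2+3)$. By (17) and $d\ge0.2$, it suffices to show

$$\Big(f+\frac{4a(a-u)d_u}{(a^2+1)(a^2+3)}\Big)\Big(a+\frac a\nu+\chi\Big)\le v+\frac{4.8(1+d_u)}v.\tag{19}$$

We have $f\le2.5$, $fa\le a+\sqrt3$ and $fa^2\le1.5(a^2+1)$. Hence $fa/\nu\le\min(1.063,\ 1.275/a)$.

If $u>a$, the left side of (19) is at most $a+2.8+1.25(u-a)/v$. So it is enough that

$$(u-2.8)(u+a)+4.8-1.25(u-a)\ge0.$$

This expression is affine in $a\in[1,u]$. Its endpoint values $u^2-3.05u+3.25$ and $2u^2-5.6u+4.8$ have negative discriminants, so it is positive.

If $\sqrt2\le u<a$, drop $\chi$. Since $a(a+a/\nu)\le a^2+1$, the term containing $d_u$ on the left is at most $4d_u/v$. The remaining inequality follows from

$$\sqrt3+1.275/a\le\sqrt2+2.4/a\le u+4.8/v,$$

which holds because $a<3.5$.

**Proof of (b).** We have $\Theta\le2\alpha(u)+\alpha(u/6.7)-\alpha(u/2.12)$. This bound increases on $[0,\sqrt2]$ and is below $88^\circ$ at $\sqrt2$. So $\Theta\ge\pi/2$ forces $u\ge\sqrt2$.

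Let $\vartheta\in(0,\pi)$ be the argument of $(u^2-a^2)+2\mathrm i(Y+u)$. Then $F(z_-)$ is a positive multiple of $\sin(\Theta+\vartheta-\alpha(B/Y))$. The angle is positive, so we need it to be at most $\pi$, that is,

$$\vartheta\le\big[\alpha(B/Y)+2\alpha(1/u)-\alpha(\ell/u)\big]+\alpha(N/u).$$

Note that $\nu u\le Y\le\nu\sqrt{1+u^2}$, because $\sin x\le J\tan(x/J)\le\tan x$ on $(0,\pi/2)$.

The bracket is at least $\alpha(B'/Y)$, where $B'=a^2/2=B-1.5$. This is clear if $\ell\le2$. For $J=3$ we have $Y+BB'/Y\le13(u+4/u)$, so

$$\alpha\Big(\frac\ell u\Big)-2\alpha\Big(\frac1u\Big)\le\alpha\Big(\frac\ell u\Big)-\alpha\Big(\frac2u\Big)\le\alpha\Big(\frac{0.115}{u+4/u}\Big)\le\alpha\Big(\frac{1.5}{Y+BB'/Y}\Big)=\alpha\Big(\frac BY\Big)-\alpha\Big(\frac{B'}Y\Big).$$

It remains to show $\vartheta\le\arg[(Y+\mathrm iB')(u+\mathrm iN)]$. Cross-multiplying, this is equivalent to

$$B'(u^2-a^2+2N)\ge2Y(Y-\nu u).$$

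For $u\ge\sqrt2$, the right side is at most $2\nu^2/(1+u/\sqrt{1+u^2})\le1.11\nu^2$. With $x=a^2\ge1$, the left side is at least $\frac x2(6-x+4\nu)$. The difference of these two bounds is concave in $\nu$, so we check only $\nu=x+1$ and $\nu=1.25(x+1)$. These cases follow from

$$1.5x^2+5x\ge1.11(x+1)^2,\qquad2x^2+5.5x\ge1.74(x+1)^2,$$

both of which hold for $x\ge1$.

**Proof of (c).** Write $F(z)=\cos\Theta\,|z-z_0|^2+F_0(z)$. By (15), the affine part is

$$F_0(z)=|z_0+2|\operatorname{Re}[e^{\mathrm i\Xi}(z-z_0)],\qquad\Xi=\alpha(u)+\alpha(u/3)+\alpha(u/N)-\alpha(u/\ell)\in[0,\Theta].$$

*The value at the origin.* Since $\arg z_0=\theta$, $F_0(0)$ is a positive multiple of the sine of

$$\Xi+\theta-\tfrac\pi2=\alpha(1/u)+\alpha(\ell/u)-\alpha(3/u)+\alpha(u/N)\le\tfrac\pi2,$$

where the angle equals $\pi/2$ at $u=0$. For $J=3$ the angle is positive by subadditivity of $\alpha$. For $J\ge4$ it is positive because $\ell\ge1$, $N<16$ and

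$$\alpha(3/u)-2\alpha(1/u)=\alpha\Big(\frac{u^2-3}{u(u^2+5)}\Big)<\alpha(u/16).$$

By compactness, $F_0(0)\ge c>0$ on $\{u:\Theta\le\pi/2\}$.

*The upper side of the triangle.* We claim that $F(\eta z_+)\ge(1-\eta)F_0(0)$ for $\eta\in[0,1]$. If $u\ge a$, then $|z_+|\le|z_0|$, and part (a) gives

$$F(\eta z_+)=\eta F(z_+)+(1-\eta)\big[F(0)-\eta\cos\Theta\,|z_+|^2\big]\ge(1-\eta)F_0(0).$$

If $u<a$, it suffices to show $F_0(z_+)\ge0$. By (18), this means $\Xi\le\Psi$. By (14) and (15), it is enough that

$$2u(1+d_u)\le v\Big(1+d\,\frac{1+u^2}{1+a^2}\Big).$$

Equation (17), with $\chi\le0$ and $a(a+a/\nu)\le a^2+1$, gives $ud_u\le ad$. So the right side exceeds the left by at least

$$(a-u)\Big[1-d\Big(1+\frac{v^2}{1+a^2}\Big)\Big]\ge(a-u)(1-0.2125\times4.62)>0.$$

*The whole triangle.* For $z=z_1+\mathrm iz_2$,

$$F(z)-F(0)=\cos\Theta\,|z|^2+\big(2\cos\Theta-|z_0|\cos(\Theta+\theta)\big)z_1-\big(2\sin\Theta+|z_0|\sin(\Theta+\theta)\big)z_2.$$

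Both coefficients in parentheses are nonnegative. Hence $F\ge F(0)\ge F_0(0)$ when $z_1\ge0\ge z_2$, and $F$ is nondecreasing in $z_1\ge0$. Any point of the triangle with $z_2>0$ can be moved left to some $\eta'z_+$ with $\eta'\le\eta$, where the claim applies. This proves Lemma 5, and with it Lemma 4. ∎
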